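\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic,hyperref}

\def\a{{\bf a}}\def\b{{\bf b}}\def\g{{\bf g}}\def\u{{\bf u}}\def\v{{\bf v}}
\def\w{{\bf w}}\def\z{{\bf z}}\def\B{{\bf B}}\def\D{{\bf D}}\def\I{{\bf I}}\def\P{{\bf P}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}
\newcommand{\hu}{\hat{\u}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Price of Removing the Write Lock\\ from Asynchronous SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest variant of AsySVRG in practice uses no locks and no atomic additions, so threads sometimes overwrite each other's updates. We determine what this costs in the worst case. Suppose there are $n$ instances, the condition number is $\kappa$, the delay is at most $\tau$, and each coordinate of an update is overwritten with probability at most $\delta$, independently of its sample. We prove that optimally tuned AsySVRG needs $\Theta(n+\tau\kappa+\delta\sqrt n\,\kappa)$ gradients to halve the error. For every fixed $\delta>0$, the factor $\sqrt n$ already appears with two threads, two coordinates, delay one, and overwrites decided by independent coins with a periodic bias. Such a schedule turns gradient noise into a steady drift, and the algorithm diverges at step sizes that are safe under a write lock. The same effect raises the error floor of Hogwild! by a factor of order $1+\delta^2\kappa$.
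\end{abstract}

\section{Introduction}
Training a model on $n$ instances, for example by regularized logistic regression, leads to the problem
\begin{align}\label{problem}
\min_{\w\in\RB^d}~f(\w)=\frac1n\sum_{i=1}^n f_i(\w),
\end{align}
where $f_i$ is the loss on instance $i$. If the losses are convex and $L$-smooth and $f$ is $\mu$-strongly convex, SVRG~\cite{jz} reaches relative accuracy $\epsilon$ with $O((n+\kappa)\log\frac1\epsilon)$ gradients, where $\kappa=L/\mu$.

Hogwild!~\cite{hogwild} runs stochastic gradient descent (SGD) on many threads that share one parameter vector. Zhao and Li~\cite{zl15} did the same for SVRG and called the method AsySVRG. They proved linear convergence for two schemes, both of which lock the vector during a write. Their best running times, however, came from a third scheme, AsySVRG-unlock, which protects the write in no way and which their analysis does not cover. This raises the question of whether the write lock can be removed without losing the rate of SVRG.

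Most later analyses replace the lock by an atomic addition, so that no update is lost~\cite{reddi,mania,leblond,zhou}. On dense data they give $O((n+\tau\kappa)\log\frac1\epsilon)$ for delay $\tau$ without acceleration~\cite{leblond}. The lower bound of~\cite{alistarh} also assumes atomic additions and concerns delay. Overwriting is treated in~\cite{zl16,zzl17}. There each update is multiplied by a random diagonal mask that is independent of the sample and has a fixed conditional mean. The first of these papers proves linear convergence for small step sizes. The second proves a non-convex bound which, under strong convexity and for constant delay, yields $O((n+n^{2/3}\kappa)\log\frac1\epsilon)$ by restarting. These upper bounds do not tell us whether overwriting does any real harm. It is natural to guess that it does not: if losses are independent of the samples, they only seem to shorten the step a little in some coordinates.

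We show that this guess is false once the probability of overwriting may change over time. Let $\delta$ bound this probability, let $\eta$ be the step size, and let $M$ be the number of updates in an inner loop. Our contributions are as follows:
\begin{itemize}
\item For $M\gtrsim\tau$, the largest step size that is always safe is of order
\[
\frac1L\min\Big\{\frac1\tau,\ \max\Big\{\frac1{\delta^2\kappa},\ \frac1{\delta\sqrt M}\Big\}\Big\}.
\]
Below it AsySVRG-unlock converges linearly, and above it the algorithm can diverge exponentially.
\item The cost of halving the error is $\Theta(n+\tau\kappa+\delta\sqrt n\,\kappa)$. For $n\approx\kappa$ and constant delay, removing the lock is therefore free exactly when $\delta=O(n^{-1/2})$. For constant $\delta$ it costs a factor $\sqrt n$.
\item For any fixed $\delta>0$, the lower bounds hold for a schedule that sees neither the samples nor the iterates.
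\item With gradient variance $\sigma^2$, the worst-case error floor of Hogwild! without atomic additions is of order $\eta\sigma^2(1+\delta^2\kappa)$.
\end{itemize}

The lower bounds use a ratchet. In a steep asymmetric valley, SGD settles at an offset from the bottom that is proportional to the noise level. Occasional overwrites lower this level, and they also couple motion across the valley to motion along it. When they switch on, the offset shrinks and the iterate moves along the valley. When they switch off, the offset returns but the iterate does not move back. In SVRG the noise grows with the distance from the snapshot, so this motion feeds itself.

The offset in an asymmetric quadratic well was used for lower bounds on local SGD in~\cite{woodworth,glasgow}. Rectifying noise by periodic modulation is the principle of Brownian motors~\cite{reimann}. Our upper bound uses perturbed iterates~\cite{mania,leblond} and the variance bounds of~\cite{jz,katyusha}.

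\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm, $\w_*$ for the minimizer of $f$, and $f_*=f(\w_*)$. For a scalar random variable, $\rms{X}=(\EB X^2)^{1/2}$. The letter $C$ denotes a positive absolute constant whose value may change from line to line.

\begin{assumption}\label{a:smooth}
Every $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a:strong}
The function $f$ is $\mu$-strongly convex.
\end{assumption}
A standard consequence of Assumption~\ref{a:smooth} is that, for all $\a,\b$,
\begin{align}\label{coco}
\frac1n\sum_{i=1}^n\|\nabla f_i(\a)-\nabla f_i(\b)\|^2\le 2L\big(f(\a)-f(\b)-\nabla f(\b)^T(\a-\b)\big).
\end{align}

\section{Algorithm}
There are $p$ threads and one shared vector $\u$. The only indivisible operations are a load and a store of one coordinate. A \emph{schedule} is a possibly random interleaving of these operations. Algorithm~\ref{alg} is AsySVRG-unlock. Here $M$ counts the updates of all threads in one inner loop, and we take it to be a multiple of $2p$.

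\begin{algorithm}[htb]
\caption{AsySVRG-unlock}\label{alg}
\begin{algorithmic}
\FOR{$t=0,1,2,\ldots$}
\STATE Compute $\nabla f(\w_t)$ in parallel and set $\u=\w_t$;
\FOR{each thread in parallel, $M/p$ times}
\STATE Load the coordinates of $\u$ one at a time, obtaining $\hu$;
\STATE Draw $i$ uniformly and set $\v=\nabla f_i(\hu)-\nabla f_i(\w_t)+\nabla f(\w_t)$;
\STATE For $j=1,\ldots,d$: load $u^{(j)}$, then store the loaded value minus $\eta v^{(j)}$;
\ENDFOR
\STATE \textbf{Option 1}: $\w_{t+1}$ is the final $\u$;
\STATE \textbf{Option 2}: $\w_{t+1}$ is the average of the $M$ vectors $\hu$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Number the updates of an inner loop $m=0,\ldots,M-1$ in the order in which their indices $i_m$ are drawn. Every value in memory equals a coordinate of $\w_t$ plus some subset of the updates to that coordinate. Hence there are diagonal $0/1$ matrices $\B_m$ and $\P_{m,l}$ such that
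\begin{align}\label{model}
\u_0=\w_t,\qquad \u_{m+1}=\u_m-\eta\B_m\v_m,\qquad \hu_m=\u_0-\eta\sum_{l<m}\P_{m,l}\v_l,
\end{align}
where $\u_M$ is the final content of the memory. The zeros on the diagonal of $\B_m$ mark the overwritten coordinates of update $m$. This is the write sequence of~\cite{zl16,zzl17}.

\begin{assumption}\label{a:delay}
For some integer $\tau\ge1$, $\P_{m,l}=\B_l$ whenever $l<m-\tau$.
\end{assumption}

Call $(\B_l,\P_{l+1,l},\ldots,\P_{l+\tau,l})$ the \emph{fate} of update $l$. Let $\mathcal F_m$ be generated by the earlier outer iterations and by the indices and fates of the updates $l<m$. Both $\u_m$ and $\hu_m$ are $\mathcal F_m$-measurable.

\begin{assumption}\label{a:loss}
Given $\mathcal F_m$, the index $i_m$ is uniform and independent of the fate of update $m$. Moreover $\D_m:=\EB[\B_m\mid\mathcal F_m]\succeq(1-\delta)\I$, where $0\le\delta\le\frac12$.
\end{assumption}

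A write lock or an atomic addition gives $\delta=0$. Unlike~\cite{zl16,zzl17}, we do not require $\D_m$ to be constant. A schedule is \emph{oblivious} if it is generated in advance, independently of all the indices.

\section{Convergence Analysis}
As in~\cite{zl15}, we prove convergence for Option 2. Fix an outer iteration, condition on the past, and write $\w=\w_t$ and $\g_m=\nabla f(\hu_m)=\EB[\v_m\mid\mathcal F_m]$. Define
\[
G_k=\sum_{m<k}\EB\|\g_m\|^2,\quad G=G_M,\quad V=\sum_{m<M}\EB\|\v_m-\g_m\|^2,\quad Q=4\eta^2(\tau G+V).
\]

\begin{lemma}\label{l:read}
We have $\sum_{m<M}\EB\|\hu_m-\u_m\|^2\le\tau Q/2$ and $\sum_{m<M}\EB\|\g_m\|\|\hu_m-\u_m\|\le 3Q/(8\eta)$.
\end{lemma}
\begin{proof}
By (\ref{model}), $\hu_m-\u_m=\eta\sum_l(\B_l-\P_{m,l})\v_l$, where $l$ ranges over the at most $\tau$ updates preceding $m$. By Assumption~\ref{a:loss}, the terms $(\B_l-\P_{m,l})(\v_l-\g_l)$ are martingale differences. Therefore
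\[
\EB\|\hu_m-\u_m\|^2\le2\eta^2\sum_l\big(\tau\EB\|\g_l\|^2+\EB\|\v_l-\g_l\|^2\big).
\]
Summing over $m$ gives the first claim. The second follows from the Cauchy--Schwarz inequality and $\tau G\le Q/(4\eta^2)$.
\end{proof}

The usual argument tracks the distance to the optimum, and overwriting adds an error to it that is proportional to $\delta\|\g_m\|$. We control this error by also tracking the value of $f$.

\begin{lemma}\label{l:two}
For every fixed $\z$ and every $k\le M$,
\begin{align}
\EB\|\u_k-\z\|^2+2\eta\sum_{m<k}\EB\,\g_m^T(\hu_m-\z)&\le\|\w-\z\|^2+Q\nonumber\\
&\quad+2\eta\delta\Big(G\sum_{m<M}\EB\|\hu_m-\z\|^2\Big)^{1/2},\label{dist}\\
\eta G_k&\le2\big(f(\w)-\EB f(\u_k)\big)+LQ.\label{desc}
\end{align}
If $\eta L\tau\le\frac18$, then also
\begin{align}\label{desc2}
\eta G\le4\big(f(\w)-\EB f(\u_M)\big)+8L\eta^2V.
\end{align}
\end{lemma}
\begin{proof}
We have $\EB[\B_m\v_m\mid\mathcal F_m]=\D_m\g_m$ and $\eta^2\sum_m\EB\|\v_m\|^2\le Q/4$. For (\ref{dist}), expand $\|\u_{m+1}-\z\|^2$ and use
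\[
(\u_m-\z)^T\D_m\g_m\ge\g_m^T(\hu_m-\z)-\delta\|\g_m\|\|\hu_m-\z\|-\|\g_m\|\|\hu_m-\u_m\|.
\]
For (\ref{desc}), use $f(\u_{m+1})\le f(\u_m)-\eta\nabla f(\u_m)^T\B_m\v_m+\frac{L\eta^2}2\|\v_m\|^2$ and
\[
\nabla f(\u_m)^T\D_m\g_m\ge\tfrac12\|\g_m\|^2-L\|\g_m\|\|\hu_m-\u_m\|.
\]
In both cases, sum over $m<k$ and apply Lemma~\ref{l:read}. Finally, $\eta L\tau\le\frac18$ gives $LQ\le\eta G/2+4L\eta^2V$, which turns (\ref{desc}) into (\ref{desc2}).
\end{proof}

Stability is governed by the quantity
\[
\Lambda=\eta L\cdot\min\{\eta LM,\ \kappa\}.
\]
The theorems are proved in the appendix.

\begin{theorem}\label{t:upper}
There are absolute constants $c,c'>0$ with the following property. If Assumptions~\ref{a:smooth}--\ref{a:loss} hold, $\eta L\tau\le c$, $\tau\le cM$ and $\delta^2\Lambda\le c$, then Option 2 satisfies
\[
\EB(f(\w_{t+1})-f_*)\le\big(1-c'\min\{1,\mu\eta M\}\big)\,\EB(f(\w_t)-f_*).
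\]
\end{theorem}

\section{Divergence Analysis}
We now show that the condition on $\Lambda$ is necessary. In this section $n$ is even, $p\ge2$ and $0<\delta\le\frac12$. We first work with smoothness of order one and a small step size $\eta\le\eta_0\le\frac1{16}$. The general case follows by scaling.

\subsection{The Problem and the Schedule}
Let $d=2$. Use the orthonormal coordinates $y=(u^{(1)}+u^{(2)})/\sqrt2$ and $s=(u^{(1)}-u^{(2)})/\sqrt2$. For $0<\gamma\le1$ and $y_+=\max\{y,0\}$, put
\begin{align}\label{inst}
f_i=\tfrac12\big(y+(-1)^i\gamma s\big)^2+\tfrac12y_+^2 .
\end{align}
Then $f=\psi(y)+\frac12\gamma^2s^2$, where $\psi(y)=\frac12y^2+\frac12y_+^2$. Each $f_i$ is convex and $3$-smooth, $f$ is $\gamma^2$-strongly convex, and $f_*=0$.

The inner loop runs in $M/2$ \emph{rounds}, with the threads taking turns in pairs. In round $r$, two threads read the same point $(y_r,s_r)$ and draw indices whose signs $(-1)^i$ are $\xi_r$ and $\xi_r'$. Normally each coordinate is then processed in the order load$_1$, store$_1$, load$_2$, store$_2$, and both updates survive. Let $\ell_r\in\{0,1\}$ be an independent coin with mean $\pi_r\in\{0,\delta\}$. If $\ell_r=1$, the two middle instructions are swapped on one coordinate, so the first thread's update to it is lost. Put $\chi_r=1$ if this is the second coordinate and $\chi_r=-1$ if it is the first. We choose $\chi_r$ before the indices are drawn. Assumptions~\ref{a:delay} and~\ref{a:loss} then hold with $\tau=1$.

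In the basis $(y,s)$, the mask of an overwritten update is $\frac12\big(\begin{smallmatrix}1&\chi_r\\\chi_r&1\end{smallmatrix}\big)$. Write $\w_t=(\bar y,\bar s)$ and
\[
z_r=s_r-\bar s,\qquad a_r=2-\ell_r/2,\qquad \zeta_r=(1-\ell_r/2)\xi_r+\xi_r'.
\]
One round is
\begin{align}
y_{r+1}&=y_r-\eta\big[a_r\psi'(y_r)+\zeta_r\gamma z_r\big]-\tfrac12\eta\ell_r\chi_r\big[\gamma^2s_r+\xi_r\gamma(y_r-\bar y)\big],\label{ydyn}\\
s_{r+1}&=s_r-\eta\big[a_r\gamma^2s_r+\zeta_r\gamma(y_r-\bar y)\big]-\tfrac12\eta\ell_r\chi_r\big[\psi'(y_r)+\xi_r\gamma z_r\big].\label{sdyn}
\end{align}
We use two rules for $\chi_r$. Each turns the term $-\frac12\chi_r\psi'(y_r)$ into a function $\phi(y_r)$ that is $1$-Lipschitz and positively homogeneous:
\begin{itemize}
\item[(a)] the oblivious rule $\chi_r=1$, for which $\phi=-\psi'/2$;
\item[(b)] the rule $\chi_r=-1$ if $y_r\ge0$ and $\chi_r=1$ otherwise, for which $\phi=|\psi'|/2$.
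\end{itemize}

\subsection{The Ratchet}
The difference quotients of $y\mapsto y-\eta a_r\psi'(y)$ lie in $[1-4\eta,1-\eta]$. We use this through the following estimate.

\begin{lemma}\label{l:contr}
Let $e_{r+1}=\rho_re_r+\eta b_r+\sqrt\eta\,\nu_r$. Suppose that $\rho_r\in[0,1-\eta]$ is determined by the history before $\xi_r,\xi'_r$ are drawn, and that $\nu_r$ has mean zero given this history. If $\rms{b_r}\le b$ and $\rms{\nu_r}\le\nu$ for all $r$, then $\rms{e_r}\le e^{-\eta r}\rms{e_0}+b+\nu$.
\end{lemma}
\begin{proof}
Split $e_r$ linearly into the parts due to $e_0$, to the $b_r$ and to the $\nu_r$. The triangle inequality bounds the first two. The third, $e'_r$, satisfies $\EB e'^2_{r+1}\le(1-\eta)\EB e'^2_r+\eta\nu^2$.
\end{proof}

If we freeze $z_r$ in (\ref{ydyn}), drop the last term and normalize, we obtain the chain
\begin{align}\label{frozen}
Y_0=0,\qquad Y_{r+1}=Y_r-\eta a_r\psi'(Y_r)-\sqrt\eta\,\zeta_r .
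\end{align}
Lemma~\ref{l:contr} gives $\EB Y_r^2\le2$. The next lemma says that the overwrites can be timed so that they push $s$ in one direction on average.

\begin{lemma}\label{l:pump}
For each rule there is $K\in(0,1]$ such that the following holds for all sufficiently small $\eta$. There is a sequence $\pi_r\in\{0,\delta\}$ with an even period $N$ such that $H:=\eta N\in[\eta^{-1/4},2\eta^{-1/4}]$, the sequence vanishes on the first half of each period, its average $h$ is at least $\delta/4$, and in every period
\begin{align}\label{pump}
\sum_r\pi_r\,\EB\phi(Y_r)\ge KhN .
\end{align}
For rule (a), $K$ and the bound on $\eta$ depend only on $\delta$. For rule (b) they are absolute constants.
\end{lemma}
\begin{proof}
\emph{Rule (a).} Suppose first that $\pi_r=\pi$ is constant, and put
\[
a_\pi=\EB a_r=2-\pi/2,\qquad b_\pi=\EB\zeta_r^2=2-3\pi/4 .
\]
A step of (\ref{frozen}) from $Y$ has mean $-\eta a_\pi\psi'(Y)$, second moment $\eta b_\pi+O(\eta^2Y^2)$, and size $O(\sqrt\eta+\eta|Y|)$. Also $\psi'$ is Lipschitz. Under these conditions the diffusion approximation for Markov chains~\cite[Section 11.2]{sv} states that, for fixed $P$ and $\eta\to0$, the variable $Y_{\lceil P/\eta\rceil}$ converges in law to the value at time $P$ of
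\[
dY=-a_\pi\psi'(Y)\,dt+\sqrt{b_\pi}\,dW,\qquad Y(0)=0 .
\]
The means converge too, since the second moments are bounded.

Two solutions driven by the same noise approach each other exponentially fast. So as $P\to\infty$, $\EB Y(P)$ tends to the mean of the stationary density, which is proportional to $\exp(-2a_\pi\psi/b_\pi)$. Since $\psi$ is positively homogeneous of degree two, this mean is $-m_0\sqrt{b_\pi/a_\pi}$ for an absolute constant $m_0$. We have $m_0>0$ because $\int ye^{-2\psi(y)}dy=-\frac14$. The stationary mean for $\pi=\delta$ thus exceeds the one for $\pi=0$ by
\[
D=m_0\Big(1-\sqrt{\tfrac{8-3\delta}{8-2\delta}}\Big)>0 .
\]

Let a \emph{cycle} consist of $N_1=\lceil P/\eta\rceil$ rounds with $\pi_r=0$, followed by $N_1$ active rounds with $\pi_r=\delta$. Restarting the chain from $0$ at the beginning of either part changes its mean at the end of that part by at most $\sqrt2e^{-P}$, by coupling. Choose $P\ge1$ large and then $\eta$ small, both depending only on $\delta$. Then $\EB Y_r$ increases by at least $D/2$ during the active part of every cycle.

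In an active round, $\EB Y_{r+1}-\EB Y_r=2\eta a_\delta\EB\phi(Y_r)$ exactly. Hence the average of $\EB\phi(Y_r)$ over the active rounds is at least $D/(4a_\delta\eta N_1)\ge D/(16P)=:K$. Let a period consist of $2JN_1$ rounds with $\pi_r=0$ followed by $J$ cycles. Then $h=\delta/4$, and for small $\eta$ we can choose $J$ so that $H$ is in the required range.

\emph{Rule (b).} Take any even $N$ in the required range and put $\pi_r=\delta$ on the second half of each period. Since $1\le\EB\zeta_r^2\le2$, $|\zeta_r|\le2$ and $\zeta_r$ is conditionally symmetric,
\[
\EB Y_{r+1}^2\ge(1-8\eta)\EB Y_r^2+\eta,\qquad \EB Y_{r+1}^4\le(1-\eta)\EB Y_r^4+28\eta .
\]
For $r\ge N/2$ we have $\eta r\ge1$, so $\EB Y_r^2\ge\frac1{16}$ and $\EB Y_r^4\le28$. H\"older's inequality gives $\EB|Y_r|\ge(\EB Y_r^2)^{3/2}(\EB Y_r^4)^{-1/2}\ge\frac1{400}$. As $\phi(y)\ge|y|/2$, we can take $K=\frac1{800}$.
\end{proof}

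\subsection{Growth in the Inner Loop}
Use the sequence $\pi_r$ of Lemma~\ref{l:pump}, restarted in every outer iteration, and set
\begin{align}\label{par}
\gamma=\tfrac14Kh\sqrt\eta,\qquad\theta=\gamma\sqrt\eta,\qquad\beta=\gamma^2H .
\end{align}
Then $\gamma^2\le\theta$, $\beta\le1$ and $KhH\theta=4\beta$. Suppose that the snapshot satisfies
\begin{align}\label{cone}
\bar s=-1,\qquad|\bar y|\le20\gamma,
\end{align}
and put $x_r=1+z_r=2+s_r$, so that $x_0=1$. We take $\eta_0$ small enough for Lemma~\ref{l:pump}, and small in terms of $K$.

\begin{lemma}\label{l:path}
If $x_0,\ldots,x_r\ge\frac14$, then $|x_{r+1}-x_r|\le C\eta\gamma x_r$, and $|y_j|\le|\bar y|+10\gamma x_j$ for all $j\le r+1$.
\end{lemma}
\begin{proof}
Use induction, starting from $y_0=\bar y$. From $x_r\ge\frac14$ we get $|z_r|\le3x_r$, $|s_r|\le7x_r$ and $|\bar y|,|y_r|\le90\gamma x_r$. The first claim now follows from (\ref{sdyn}). By (\ref{ydyn}),
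\begin{align*}
|y_{r+1}|&\le(1-\eta)|y_r|+6\eta\gamma x_r+C\eta\gamma^2x_r\\
&\le|\bar y|+10\gamma x_r(1-0.4\eta+C\eta\gamma).
\end{align*}
For small $\gamma$, the first claim shows that this is at most $|\bar y|+10\gamma x_{r+1}$.
\end{proof}

\begin{lemma}\label{l:period}
Condition on the history up to the start of a period. Suppose that all values $x_r$ so far are at least $\frac14$ and that the current value is $x\ge\frac12$. Then $|x_r-x|\le C\eta^{1/4}x\le x/2$ throughout the period, and its final value $x^+$ satisfies
\[
\EB(x^+-x)\ge\tfrac34\beta x,\qquad\EB(x^+-x)^2\le C\eta^{3/4}\beta x^2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{l:path} by induction, because $\eta\gamma N=\gamma H\le\eta^{1/4}$. That lemma also gives $|y_r|,|\bar y|\le C\gamma x$ during the period.

Number the rounds of the period from $0$. Put $z=x-1$ and $X=1+|z|$, so that $x\le X\le3x$. Let $Y_r$ follow (\ref{frozen}), driven by $\zeta_r$ if $z\ge0$ and by $-\zeta_r$ otherwise. By symmetry its law is the same in both cases. Since $\psi'$ is positively homogeneous, $e_r=y_r-\theta|z|Y_r$ satisfies the recursion of Lemma~\ref{l:contr} with
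\[
b_r=-\tfrac12\ell_r\chi_r\gamma^2s_r,\qquad
\nu_r=-\theta\big[\zeta_r(z_r-z)+\tfrac12\ell_r\chi_r\xi_r(y_r-\bar y)\big].
\]
Here $|s_r|\le(1+C\eta^{1/4})X$ and $|\nu_r|\le C\eta^{1/4}\theta X$. Also $e^{-H/2}|e_0|\le C\eta^{1/4}\theta X$, because $H\ge\eta^{-1/4}$. Hence, for $r\ge N/2$,
\begin{align}\label{freeze}
\rms{e_r}\le\big(\tfrac12\gamma^2+C\eta^{1/4}\theta\big)X,\qquad\rms{y_r}\le C\theta x .
\end{align}

By (\ref{sdyn}) and the independence of $\ell_r$ and $y_r$,
\[
\EB(x^+-x)=\eta\gamma^2\sum_r\EB\,a_r(1-z_r)+\eta\sum_r\pi_r\EB\phi(y_r).
\]
The first term is at least $\beta(\frac32-2|z|-C\eta^{1/4}X)$. In the second term, only $r\ge N/2$ contributes, and $\phi(y_r)\ge\theta|z|\phi(Y_r)-|e_r|$. By (\ref{pump}), (\ref{par}) and (\ref{freeze}), it is at least
\[
hH\big[K\theta|z|-(\tfrac12\gamma^2+C\eta^{1/4}\theta)X\big]\ge\beta\big(4|z|-\tfrac12X-C\eta^{1/4}X/K\big).
\]
The total is at least $\beta X(1-C\eta^{1/4}/K)\ge\frac34\beta x$.

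For the second moment, sum (\ref{sdyn}) over the period. The first bracket contributes at most $C\gamma^2Hx$ in absolute value. The terms $\eta\ell_r\phi(y_r)$ contribute at most $C\theta Hx$ in rms norm, by (\ref{freeze}). The remaining terms form a martingale with rms norm at most $C\theta\sqrt Hx$. Thus $\EB(x^+-x)^2\le C\theta^2H^2x^2=C\eta H\beta x^2$, and $\eta H\le2\eta^{3/4}$.
\end{proof}

The drift in Lemma~\ref{l:period} dominates the fluctuations. The growth in the next theorem is therefore the typical behavior of an outer iteration.

\begin{theorem}\label{t:lower}
Let $n$ be even, $p\ge2$, $0<\delta\le\frac12$ and $\eta L\le4$. Put $\alpha=\min\{0.01,\,2^{-(\eta L)^{-1/4}}\}$.
\begin{itemize}
\item[(a)] There is a constant $C_\delta$, depending only on $\delta$, such that the following holds whenever $\Lambda\ge C_\delta$. There are a problem in $\RB^2$, a point $\w_0\ne\w_*$ and an oblivious schedule that satisfy Assumptions~\ref{a:smooth}--\ref{a:loss} with $\tau=1$, and for which both options satisfy, for every $t$,
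\[
\Pr\big[f(\w_j)-f_*\ge16^j(f(\w_0)-f_*)\ \text{for all }j\le t\big]\ge(1-\alpha)^t .
\]
In particular, $\EB(f(\w_t)-f_*)\ge15^t(f(\w_0)-f_*)$.
\item[(b)] If the schedule may depend on the current iterate, the same conclusion holds whenever $\delta^2\Lambda\ge C$.
\end{itemize}
\end{theorem}

\section{Computation Cost}
Let $\mathcal C(\epsilon)$ be the number of gradients $\nabla f_i$ that Algorithm~\ref{alg} evaluates until $\EB(f(\w_t)-f_*)\le\epsilon(f(\w_0)-f_*)$. We take the worst case over all problems, starting points and schedules that satisfy Assumptions~\ref{a:smooth}--\ref{a:loss}. We then choose $\eta$, $M$ and the option to make this worst case as small as possible.

\begin{theorem}\label{t:cost}
Let $n$ be even, $\kappa\ge8$, $p=\tau+1\ge2$ and $\epsilon\le\frac12$. Then
\begin{align*}
\mathcal C(\epsilon)&\le C\,(n+\tau\kappa+\delta\sqrt n\,\kappa)\log\tfrac1\epsilon,\\
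\mathcal C(\epsilon)&\ge C^{-1}\Big(n+\big(\tau\kappa+\min\{\delta^2\kappa^2,\delta\sqrt n\,\kappa\}\big)\log\tfrac1\epsilon\Big).
\end{align*}
In particular, $\mathcal C(\frac12)=\Theta(n+\tau\kappa+\delta\sqrt n\,\kappa)$. If only oblivious schedules are allowed and $\delta>0$ is fixed, then $\mathcal C(\frac12)=\Theta(n+\tau\kappa+\sqrt n\,\kappa)$, with constants depending on $\delta$.
\end{theorem}

The two bounds agree for every $\epsilon$ when $n\le\max\{\tau\kappa,\delta\sqrt n\,\kappa\}$.

The ratchet also affects Hogwild!, by which we mean a single unending inner loop of Algorithm~\ref{alg} with $\v=\nabla f_i(\hu)$. Its \emph{error floor} is
\[
A=\limsup_{M\to\infty}\frac1M\sum_{m<M}\EB(f(\hu_m)-f_*).
\]
For sequential SGD with gradient variance $\sigma^2$, the worst-case floor is well known to be of order $\eta\sigma^2$.

\begin{theorem}\label{t:hog}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:loss} hold, $\eta L\tau\le\frac18$, and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma^2$ everywhere. Then $A\le4\eta\sigma^2(1+\delta^2\kappa)$.

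Conversely, for even $n$, $p\ge2$, $\delta>0$ and $\kappa\ge C$, some such problem and schedule have $\tau=1$ and $A\ge\delta^2\kappa\eta\sigma^2/C$. For $\kappa\ge C_\delta$, an oblivious schedule gives $A\ge\kappa\eta\sigma^2/C_\delta$.
\end{theorem}

\textbf{Remark}: The lower bounds concern these algorithms with constant parameters, and the hard instance and the period of the schedule depend on $\eta$. They are not lower bounds for every lock-free method. The dependence on $\delta$ is sharp under Assumption~\ref{a:loss}. For oblivious schedules, we obtain the sharp dependence on $n$, $\kappa$ and $\tau$ for each fixed $\delta$, but not the sharp dependence on $\delta$.

\section{Conclusion}
We have determined the worst-case step size and computation cost of AsySVRG without a write lock. Overwriting adds a term $\delta\sqrt n\,\kappa$ to the cost. When overwrites are rare enough, the unlocked algorithm keeps the guarantee of the locked one, which is consistent with the experiments in~\cite{zl15}. At any fixed rate of overwriting, two threads can lose a factor of order $\sqrt n$, even if their timing is independent of the data.

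\appendix
\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Put $T=\eta M$, $\Delta=f(\w)-f_*$ and $S=\frac1M\sum_m\EB(f(\hu_m)-f_*)$. By convexity, $\EB(f(\w_{t+1})-f_*)\le S$. If $\Delta=0$, all updates vanish, so assume $\Delta>0$. The constants $C$ below do not depend on $c$, which is chosen last.

\emph{Long inner loops: $\mu T\ge10$.} Apply (\ref{dist}) with $\z=\w_*$ and $k=M$, and let $X=\sum_m\EB\|\hu_m-\w_*\|^2$. Strong convexity gives
\[
2TS+\eta\mu X\le2\Delta/\mu+Q+2\eta\delta\sqrt{GX}.
\]
The last term is at most $\eta\mu X+\eta\delta^2G/\mu$. By (\ref{desc2}),
\[
Q+\frac{\eta\delta^2G}\mu\le\Big(\frac1{2L}+\frac{\delta^2}\mu\Big)(4\Delta+8L\eta^2V)+4\eta^2V .
\]
Combining these inequalities,
\begin{align}\label{long}
S\le\frac{5\Delta}{2\mu T}+4\eta(1+\delta^2\kappa)\frac VM .
\end{align}
Two applications of (\ref{coco}) with $\b=\w_*$ give $V/M\le4L(S+\Delta)$. In the present case $\Lambda=\eta L\kappa$, so $S\le\Delta/4+32c(S+\Delta)$. For small $c$ this gives $S\le\Delta/2$.

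\emph{Short inner loops: $\mu T<10$.} Now $\delta^2\eta^2L^2M\le10c$. We compare the inner loop with one proximal step. Let
\[
\Gamma=\max_{\a}\Big\{f(\w)-f(\a)-\frac{\|\a-\w\|^2}{2T}\Big\},
\]
let $\z$ be the maximizer, and put $\Omega=T\Gamma$. Strong concavity gives $\|\z-\w\|^2\le2\Omega$. Testing $\a=\w+\frac{\mu T}{1+\mu T}(\w_*-\w)$ gives $\Gamma\ge\mu T\Delta/11$. Testing $\w+(\a-\w)/\lambda$ gives
\begin{align}\label{prox}
f(\w)-f(\a)\le\lambda\Gamma+\frac{\|\a-\w\|^2}{2\lambda T}\qquad\text{for all $\a$ and all $\lambda\ge1$.}
\end{align}
It suffices to show that $\Delta-S\ge\Gamma/C$.

We first bound the error terms. Put
\[
R^2=\max_{k\le M}\EB\|\u_k-\w\|^2,\qquad\rho^2=\frac1M\sum_m\EB\|\hu_m-\w\|^2,
\]
and let $Z=\delta^2T\eta G$ and $W=\Omega+Q+Z$. Apply (\ref{dist}) at the point $\w$. Using $\g_m^T(\w-\hu_m)\le f(\w)-f(\hu_m)$ and (\ref{prox}) with $\lambda=4$, we get
\[
R^2\le8\Omega+\rho^2/4+Q+2\sqrt Z\rho .
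\]
Lemma~\ref{l:read} gives $\rho^2\le2R^2+Q$. Hence $R^2,\rho^2\le CW$.

By (\ref{coco}), $V\le2L\sum_m\EB[f(\w)-f(\hu_m)+\g_m^T(\hu_m-\w)]$. Bound the function values by (\ref{prox}) with $\lambda=1$, and the inner products by (\ref{dist}) at $\w$. This gives $\eta V\le CLW$. Now (\ref{desc2}) and (\ref{prox}) imply
\begin{align}\label{Gb}
T\eta G\le4\lambda\Omega+CW/\lambda+C\eta^2L^2MW\qquad(\lambda\ge1).
\end{align}
Taking $\lambda=1$,
\[
Q=4\frac\tau MT\eta G+4\eta^2V\le C\Big(\frac\tau M+\eta^2L^2\tau+\eta L\Big)W\le CcW .
\]
Taking $\lambda$ to be a large absolute constant, $Z\le C\Omega+W/4+CcW$. For small $c$ it follows that $W\le C\Omega$. Using (\ref{Gb}) again with $\lambda=1$, we conclude that
\begin{align}\label{apriori}
Q\le Cc\,\Omega,\qquad Z\le C(\delta^2+c)\Omega,\qquad\frac1M\sum_m\EB\|\hu_m-\z\|^2\le C\Omega .
\end{align}

Next apply (\ref{dist}) at $\z$ with $k=M$, use $\g_m^T(\hu_m-\z)\ge f(\hu_m)-f(\z)$, and divide by $2T$. By (\ref{apriori}),
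\[
\Delta-S\ge\Gamma-C(\delta+\sqrt c)\Gamma .
\]
This finishes the proof if $\delta$ is at most a small absolute constant $\delta_0$.

Suppose that $\delta>\delta_0$. Then $\eta^2L^2M\le Cc$, so (\ref{Gb}) gives $\eta G\le C\Gamma$, and
\[
LQ=4\eta L\tau\cdot\eta G+4L\eta^2V\le Cc\,\Gamma .
\]
Let $P_m=f(\w)-\EB f(\hu_m)$. The average of the $P_m$ is $\Delta-S$. Convexity and (\ref{desc}) give the two bounds
\begin{align*}
P_m&\ge\tfrac12(\eta G_m-LQ)-\EB\|\g_m\|\|\hu_m-\u_m\|,\\
P_m&\ge\Gamma-\EB\|\g_m\|\|\hu_m-\z\| .
\end{align*}
By Lemma~\ref{l:read} and (\ref{apriori}), the subtracted terms in the first bound average to at most $Cc\,\Gamma$. Define $\omega\ge0$ by $\eta G_{M/2}=\omega^2\Gamma$. Using the first bound for all $m$ gives $\Delta-S\ge(\omega^2/4-Cc)\Gamma$. Using the second for $m<M/2$ and the first for $m\ge M/2$ gives $\Delta-S\ge(\frac12-C\omega-Cc)\Gamma$, by Cauchy--Schwarz and (\ref{apriori}). The larger of $\omega^2/4$ and $\frac12-C\omega$ is at least a positive absolute constant, so the claim follows for small $c$.
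\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
First consider (\ref{inst}) with $\eta\le\eta_0$, the parameters (\ref{par}), and $\eta\gamma^2M\ge40$. Suppose that the snapshot satisfies (\ref{cone}), and imagine that the inner loop continues forever.

Let $q=\eta^{-1/4}$. In Lemma~\ref{l:period}, the relative change $\varrho=(x^+-x)/x$ satisfies $|\varrho|\le\min\{\frac12,C/q\}$. Taylor's theorem gives $(1+\varrho)^{-q}\le1-q\varrho+Cq^2\varrho^2$, so
\[
\EB(x^+/x)^{-q}\le1-q\beta\big(\tfrac34-C\sqrt\eta\big)\le e^{-q\beta/2}.
\]
Let $\Pi_k=(x_{kN}e^{-\beta k/2})^{-q}$, stopped when it first reaches $2^q$. Before this time, $x_{kN}>\frac12$ and the hypotheses of Lemma~\ref{l:period} hold by induction. So $\Pi_k$ is a nonnegative supermartingale with $\Pi_0=1$. By the maximal inequality, with probability at least $1-2^{-q}$ it is never stopped. On this event, for every $r$,
\[
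x_r\ge\tfrac14e^{\beta\lfloor r/N\rfloor/2}\ge\tfrac14e^{(\eta\gamma^2r-1)/2}.
\]
Thus $x_r\ge22$ for $r\ge M/4$. This covers the final point and at least a third of the $M/2$ rounds. Under either option, the new snapshot $(y',s')$ therefore has $s'+2\ge6$. Lemma~\ref{l:path} then gives
\[
s'\ge4,\qquad|y'|\le20\gamma+10\gamma(s'+2)\le20\gamma s'.
\]

The recursion (\ref{ydyn})--(\ref{sdyn}) is positively homogeneous. It is also invariant under changing the signs of $s,\bar s,\xi,\xi',\chi$ together. After scaling and reflection, the new snapshot thus satisfies (\ref{cone}) again. Start from $\w_0=(y,s)=(0,-1)$, and multiply every $\chi_r$ by $(-1)^t$ in outer iteration $t$. Rule (a) remains oblivious. With probability at least $(1-2^{-q})^t$, the first $t$ outer iterations each multiply $|s|$ by at least $4$. Since $f\ge\frac12\gamma^2s^2$, with equality at $\w_0$, this is the claimed growth.

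For general $L$, $\mu$ and $\eta\le4/L$, multiply (\ref{inst}) by $\lambda=\eta_0L/4$. The losses are then $L$-smooth. The iterates are those above with step size $\eta'=\eta\lambda\le\min\{\eta_0,\eta L\}$, so $2^{-q}\le\alpha$ if $\eta_0$ is small. We need $\lambda\gamma^2\ge\mu$ and $\eta'\gamma^2M\ge40$, where $\gamma^2=K^2h^2\eta'/16$. Both hold if
\[
K^2h^2\eta_0^2\,\Lambda\ge40\cdot256 .
\]
Here $h\ge\delta/4$. The constants $K$ and $\eta_0$ depend only on $\delta$ under rule (a) and are absolute under rule (b). This proves both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cost}]
An outer iteration costs $\Theta(n+M)$ gradients. For the upper bound, let $M$ be the least multiple of $2p$ that is at least $\max\{n,\tau/c\}$, and put $\eta=c/(L(\tau+\delta\sqrt M))$. By Theorem~\ref{t:upper}, it suffices to run $O\big((1+\kappa(\tau+\delta\sqrt M)/M)\log\frac1\epsilon\big)$ outer iterations. This gives the stated bound.

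For the lower bound, fix $\eta$, $M$ and the option. At least one outer iteration is needed, which costs at least $n$.

Suppose that $p\eta L\ge8$. Take $f_i=\frac L2\|\w\|^2$, and let all $p$ threads repeatedly read the same point and then write one after another. This schedule has delay $\tau$ and no overwrites. Each group of $p$ updates multiplies $\u$ by $-a$, where $a=p\eta L-1\ge7$. There are $k=M/p\ge2$ groups. So an outer iteration multiplies $\|\w_t\|$ by $a^k$ under Option 1, and by at least $\frac{a^k-1}{k(a+1)}\ge3$ under Option 2. The target is never reached.

We may therefore assume that $\eta L<8/p\le4$. By Theorem~\ref{t:lower}(b), we may also assume that $\delta^2\Lambda<C$.

Now take $f_i=\frac\mu2\|\w\|^2$ with a sequential schedule. Since $\eta\mu\le\frac12$, both options give
\[
f(\w_t)\ge(1-\eta\mu)^{2Mt}f(\w_0)\ge e^{-4\eta\mu Mt}f(\w_0).
\]
The cost is thus at least
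\[
\frac{(n+M)\kappa}{4\eta LM}\log\frac1\epsilon .
\]
As $\eta L<8/p$, the fraction is $\Omega(\tau\kappa)$. As $\delta^2\Lambda<C$, we have $\delta^2\eta L\kappa<C$ or $\delta\eta L\sqrt M<C$. In the first case the fraction is $\Omega(\delta^2\kappa^2)$. In the second it is $\Omega(\delta\kappa(n+M)/\sqrt M)=\Omega(\delta\sqrt n\,\kappa)$. This proves the lower bound.

The formula for $\mathcal C(\frac12)$ follows from $\delta\sqrt n\,\kappa\le n+\delta^2\kappa^2$. For oblivious schedules, use Theorem~\ref{t:lower}(a) in place of (b). The other two schedules in this proof are already oblivious.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hog}]
The derivation of (\ref{long}) used no property of $\v_m$ other than $\EB[\v_m\mid\mathcal F_m]=\g_m$ and its conditional independence of the fate of update $m$. Substituting $V\le M\sigma^2$ and letting $M\to\infty$ proves the upper bound.

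For the lower bound, first let $\eta\le\eta_0$ and $\mu\le1$. Take $f_i=\psi(y)+\frac\mu2s^2+(-1)^i\sigma y$, start at the origin, and use the schedule of Lemma~\ref{l:pump}. A round is
\begin{align*}
y_{r+1}&=y_r-\eta[a_r\psi'(y_r)+\zeta_r\sigma]-\tfrac12\eta\ell_r\chi_r\mu s_r,\\
s_{r+1}&=s_r-\eta a_r\mu s_r+\eta\ell_r\phi(y_r)-\tfrac12\eta\ell_r\chi_r\xi_r\sigma .
\end{align*}
The difference $e_r=y_r-\sigma\sqrt\eta\,Y_r$ satisfies $|e_{r+1}|\le(1-\eta)|e_r|+\eta\mu|s_r|/2$. Hence $\sum_{r<k}|e_r|\le\frac\mu2\sum_{r<k}|s_r|$. Summing the second equation and using (\ref{pump}), we get, as $k\to\infty$,
\[
\frac{\EB s_k}{\eta k}\ge Kh\sigma\sqrt\eta-\frac{5\mu}{2k}\sum_{r<k}\EB|s_r|-o(1).
\]
Since $f\ge\frac\mu2s^2$, the average of $\EB|s_r|$ is at most $\sqrt{2A/\mu}+o(1)$. In particular, the left side tends to $0$ along a subsequence. Therefore
\[
A\ge\frac{2K^2h^2\eta\sigma^2}{25\mu}.
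\]
In general, put $\lambda=\eta_0L/4$, which is at least $\mu$ when $\kappa\ge4/\eta_0$. Apply this construction with parameters $(\eta\lambda,\mu/\lambda,\sigma/\lambda)$ and multiply the losses by $\lambda$. The result is $A\ge K^2h^2\eta_0\,\kappa\eta\sigma^2/50$. Rules (b) and (a) give the two claims.
\end{proof}

\end{document}
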